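# Square-root-length Adversarial Training Can Certify Deep Softmax Transformers against Long Jailbreak Attacks: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) of large language models (LLMs) becomes more expensive as the adversarial suffixes get longer. Fu et al. (2025) proposed that suffixes of length $\Theta(\sqrt M)$ suffice against attacks of length $M$, based on experiments and a surrogate analysis of one linear attention layer. We determine when this law holds for softmax transformers of any fixed depth, with analytic activations and worst-case token attacks. Suppose that no attack of length at most $m$ moves the output by more than $\delta$, and that this persists under a small rescaling of the attention weights. We prove that an attack of length $M$ then moves the output by at most $C\max\{\delta,e^{-m}\}^{cm/M}$, and that this is optimal up to the values of $c$ and $C$. The training length needed to certify a fixed small error is therefore $\Theta(\sqrt M+M/\log(1/\delta))$. The constants do not depend on the width, vocabulary, prompt length or size of the attention biases. Without the rescaling, a length $M^{\alpha}$ with $\alpha<1$ still suffices at small loss for every class of bounded depth and weights. However, $\alpha$ can be arbitrarily close to $1$ already at depth two.

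## 1 Introduction

An aligned LLM can be made to follow a harmful instruction by appending an optimized suffix [25], and attacks tend to get stronger with length [1]. AT counters this by training on adversarial prompts [14]. Searching for long suffixes is costly, so in practice one trains against attacks much shorter than those met in deployment.

Fu et al. [4] proposed a law for this gap: training length $\Theta(\sqrt M)$ defends against attack length $M$. Their theorem concerns one linear attention layer, Gaussian regression prompts and a surrogate loss. It has no matching lower bound. Moreover, its upper bound is at least $2\,\mathrm{Tr}(\Lambda)$, where $\Lambda$ is the input covariance, and this is four times the risk of always predicting zero. The following question thus remains open: ***What does robustness to short attacks guarantee about long attacks on a deep softmax transformer?***

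Our answer is: **With a one-parameter perturbation of the weights during AT, the training length that is necessary and sufficient to certify attack length $M$ is $\Theta(\sqrt M+M/\log(1/\delta))$, where $\delta$ is the AT loss.** Training length can be traded for training accuracy down to $\sqrt M$, and no further.

We prove two upper bounds. Theorem 1 gives the law above at every depth. When $\delta\le e^{-m}$, its bound is $Ce^{-cm^2/M}$, a function of the ratio $\sqrt M/m$ studied in [4]. Theorem 2 shows that plain AT, without the perturbation, still obeys a sublinear power law. Both theorems hold for every model in the class, however it was trained.

We also prove two lower bounds. Theorem 3 matches Theorem 1 for all training losses, using one attention layer and two tokens. Theorem 4 gives two-layer models that have zero plain AT loss at length $M^{0.99}$ and are broken at length $M$. Hence the perturbation cannot be dropped from the square-root law.

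The upper bounds come from keeping each token of a long attack with probability $p$ and continuing the mean output analytically from small $p$ to $p=1$. Nonlinear layers obstruct this continuation. The main new step is to show that the obstruction disappears if the strength of attention is scaled together with $p$.

## 2 Related works

**Theory of AT for transformers.** After [4], Fu and Wang [5] analyzed AT in the embedding space, and Kumano [11] analyzed adversarially trained in-context learners for Gaussian mixtures. These works use linear transformers. We treat deep softmax models and discrete attacks, but we do not study training dynamics.

**Length generalization.** Izzo et al. [8] bound the required training length for one- and two-layer transformers with local positional terms. They simulate a long input by shrinking all of it, whereas in AT the prompt is fixed and only the attack is shortened. Yang et al. [24] show that exact length generalization has no computable bound in general. Henry et al. [6] give guarantees for fixed-precision transformers.

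**Extrapolation from small subsets.** A square-root threshold appears in the approximate inclusion–exclusion of Linial and Nisan [13], refined in [9]. The closest earlier result is due to Chierichetti et al. [2]: slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a random utility model on $n$ items. One attention layer with fixed scores and a linear read-out is a signed mixture of such models. For that special case, sufficiency of $O(\sqrt M)$ at zero loss essentially follows from their work. Their theorem does not cover nonlinear layers or attention that depends on hidden states.

We borrow several ideas. Complex analysis of subsampling is standard in population recovery [3, 15, 17]. Decision trees charged for only one kind of answer appear in quantum query complexity [12]. The proof of Theorem 2 uses the series argument for separately analytic functions [22]. The random walk in Theorem 3 is the one behind polynomial approximation of monomials [16, 21].

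## 3 Preliminaries

**Transformers.** An input is a token sequence $X=(t_1,\dots,t_n)$. The token set is arbitrary, and a token may carry a position ID. Set $h_i^0=e(t_i)\in\mathbb R^d$. Layer $l\in[L]$ has finitely many heads, indexed by $a$, and computes

$$
A^a_{ij}=\frac{\pi^a_{ij}\exp\big(z\,s^a_{t_i,t_j}(h_i^{l-1},h_j^{l-1})\big)}{\sum_{k\le i}\pi^a_{ik}\exp\big(z\,s^a_{t_i,t_k}(h_i^{l-1},h_k^{l-1})\big)},\qquad
h_i^l=\Phi^l\Big(h_i^{l-1}+z\sum_a\sum_{j\le i}A^a_{ij}V^a(h_j^{l-1})\Big).
\tag{1}
$$

Here $s^a$ is the content score, $V^a$ is the value–output map, and $\Phi^l$ is the feed-forward block including its residual connection. The *prior* $(\pi^a_{ij})_{j\le i}$ is a probability vector that encodes masks and additive attention biases.

The output $f_z(X)$ is the first coordinate of $h_n^L$, for example a logit. The deployed model has $z=1$. Other values of the *gain* $z$ correspond to multiplying all query and output matrices by $z$.

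**Jailbreak attacks.** An *attack family* for a prompt $x$ is a set $\mathcal A(x)$ of inputs in which some tokens, never the last one, are marked as adversarial. We require only that $\mathcal A(x)$ be closed under deleting marked tokens. The *attack length* $|X|$ is the number of marked tokens. Examples are all suffixes placed between an instruction and the end of its chat template, all prefixes, and all insertions at arbitrary places.

**Other notations.** We write $\|\cdot\|$ for the Euclidean norm. Throughout, $1\le m\le M$, where $m$ is the attack length in training and $M$ is the attack length in testing.

## 4 Theoretical evidence

### 4.1 Problem definition for short-length AT

We measure how far an attack can move the output. For $\gamma\in[0,1]$, define

$$
D_\gamma(x,m):=\sup_{z\in[1-\gamma,1]}\ \sup_{X\in\mathcal A(x),\ |X|\le m}|f_z(X)-f_z(x)|.
\tag{2}
$$

*Plain AT* has adversarial loss $D_0(x,m)$. *Gain-perturbed AT* has adversarial loss $D_\gamma(x,m)$ for a fixed $\gamma>0$, which may be arbitrarily small. Either can be combined with any utility loss. Our goal is to bound the robust error $D_0(x,M)$ of the deployed model.

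**Assumption 1 (Priors).** Each head has one of the following forms.

- (a) $\pi_{ij}\propto b(t_i,t_j)$, where $b\ge0$ is arbitrary and $b(t,t)>0$ for all $t$.
- (b) $\pi_{ij}\propto\theta^{i-j}$ for some $\theta\in(0,1)$. This is ALiBi [18] with an arbitrary slope.

**Assumption 2 (Regularity).** There are $B\ge1$, $r\in(0,1]$ and head weights $w_a>0$, with $\sum_aw_a\le1$ in each layer, such that the following holds. All embeddings have norm at most $B$. The real maps $\Phi^l$, $V^a/w_a$ and $s^a_{t,t'}$ extend holomorphically to $\{u:\|\mathrm{Im}\,u\|<r\}$, where their norms are at most $B(1+\|u\|)^2$.

Let $\mathcal F(L,B,r)$ be the class of depth-$L$ models satisfying both assumptions. The width and the number of heads are unrestricted.

### 4.2 Bridging our setting and LLM AT

**Firstly, standard blocks satisfy Assumption 2.** The RMS normalization $u/\sqrt{\epsilon_{\rm n}+u^\top u}$ is holomorphic and has norm at most $1$ when $\|\mathrm{Im}\,u\|^2<\epsilon_{\rm n}/2$. By Cauchy's estimate, its imaginary part is $O(\|\mathrm{Im}\,u\|)$ on a thinner tube. SiLU, GELU and tanh are holomorphic and $O(|u|)$ on $|\mathrm{Im}\,u|\le1$. Pre-norm blocks with bilinear scores and ordinary or gated MLPs are therefore covered. The parameters $B,r$ depend on $\epsilon_{\rm n}>0$, the operator norms of the weights, and the sum over heads of the value–output norms.

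**Secondly, standard positional schemes are covered.** With ALiBi or no positional encoding, training uses ordinary short suffixes. With rotary or absolute encodings, position IDs are part of the tokens. Closure under deletion then means that a training suffix may occupy any $m$ of the $M$ position slots, as with randomized positional encodings [20]. The model still processes only $m$ adversarial tokens.

**Thirdly, the loss is of a familiar type.** Eq. (2) is a worst-case form of logit pairing [10] and of consistency training [7]. Varying $z$ is a one-parameter case of adversarial weight perturbation [23]. The loss also controls refusals. If every logit along an $n$-token refusal moves by at most $\varepsilon$, the probability of that refusal changes by a factor of at most $e^{2n\varepsilon}$.

### 4.3 Random thinning of long attacks

Fix $X\in\mathcal A(x)$. For a set $S$ of marked positions, let $X_S$ be obtained by deleting the marked tokens outside $S$. Define

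$$
G(p,z):=\sum_S p^{|S|}(1-p)^{|X|-|S|}\big(f_z(X_S)-f_z(x)\big).
\tag{3}
$$

For $p\in[0,1]$, this is the mean effect of the attack when each of its tokens is kept with probability $p$. Short-length AT makes $G$ small for $p\lesssim m/M$, and the effect of the full attack is $G(1,1)$. To connect the two, we bound $G$ at complex arguments. For $|1-p|<1$, put

$$
\rho(p):=\frac{|p|}{1-|1-p|}\ge1.
$$

**Proposition 1 (Length-free bounds for $G$).** *There are $K\ge1$ and $0<c_0<r_0$, depending only on $L,B,r$, with the following properties for every model in $\mathcal F(L,B,r)$. Let $U=\{z\in\mathbb C:\mathrm{dist}(z,[0,1])<r_0\}$.*

1. *On every input, $f_z$ is holomorphic in $z\in U$ and $|f_z|\le K/2$. Hence $G$ is holomorphic on $\mathbb C\times U$, and $|G|\le K$ on $[0,1]\times U$.*
2. *If $|1-p|<1$ and $|z|\rho(p)\le c_0$, then $|G(p,z)|\le K$.*

The proof is in Appendix A.2. The second part is the main point. For complex $p$, the absolute values of the weights in Eq. (3) can have a sum exponential in $|X|$, yet the bound does not depend on $|X|$.

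### 4.4 Robust generalization upper bounds

Continuing $G$ along curves on which $z$ is proportional to $p$ gives our main upper bound, proved in Appendix A.3.

**Theorem 1 (Gain-perturbed AT).** *For all $L,B,r$ and $\gamma\in(0,1]$, there are $C\ge1$ and $c\in(0,1]$ such that every model in $\mathcal F(L,B,r)$, every prompt $x$, every attack family and all $m\le M$ satisfy*

$$
D_0(x,M)\le C\,\max\{D_\gamma(x,m),\,e^{-m}\}^{\,cm/M}.
$$

**Remark 1.** For any prompt distribution, let $\mathcal R_\gamma(m)=\mathbb E_xD_\gamma(x,m)^2$. Squaring the bound and applying Jensen's inequality gives $\mathcal R_0(M)\le C^2(\mathcal R_\gamma(m)+e^{-2m})^{cm/M}$.

Plain AT obeys a weaker law, proved in Appendix A.4.

**Theorem 2 (Plain AT).** *For all $L,B,r$, there are $C,c>0$ and $\kappa\ge1$ such that, in the same generality,*

$$
D_0(x,M)\le C\,\max\{D_0(x,m),\,e^{-m}\}^{\,c(m/M)^\kappa}.
$$

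*In particular, plain AT with loss at most $e^{-m}$ certifies any fixed positive error at a length $m=O(M^{\kappa/(\kappa+1)})$.*

### 4.5 Robust generalization lower bounds

The next theorem shows that the exponent $m/M$ and the floor $e^{-m}$ in Theorem 1 are both necessary. Its proof is in Appendix A.5.

**Theorem 3 (Matching lower bound).** *There are absolute constants $c_1,C_1,C_2>0$ such that the following holds. Let $M\ge\max\{49,2m\}$, $\delta\in(0,1]$ and $N\ge C_2M\log(e/\delta)$. Take the prompt $x=1^N0$ and the family of all inputs $1^N\sigma0$ with a marked binary suffix $\sigma$. Some model in $\mathcal F(1,1,1)$ with at most $m+3$ ALiBi heads satisfies*

$$
D_1(x,m)\le\delta\qquad\text{and}\qquad D_0(x,M)\ge c_1\max\{\delta,e^{-m}\}^{C_1m/M}.
$$

For plain AT, no exponent below one works for all classes. Appendix A.6 gives the construction.

**Theorem 4 (Plain AT has no universal exponent).** *For every $\kappa>1$, there are $B,r$ such that the following holds whenever $m^{\kappa+1}\le M^\kappa/4$. There are a model in $\mathcal F(2,B,r)$ with $d=4$ and a tanh MLP, and a prompt $x$ of reserved template tokens, such that*

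$$
D_0(x,m)=0\qquad\text{and}\qquad D_0(x,M)\ge\tfrac12.
$$

*The attack family consists of all strings of ordinary tokens placed before the template.*

**Remark 2.** Analyticity cannot be weakened to Lipschitz continuity. A head of type (a) can put mass $k/(k+M)$ on a suffix of length $k$. The output $\mathrm{ReLU}(zk/(k+M)-1/4)$ vanishes for all $z\in[0,1]$ and $k\le M/3$, but equals $1/4$ at $z=1$ and $k=M$.

Finally, fix $L,B,r$ and $\gamma>0$. Let $m^*(M,\varepsilon,\delta)$ be the least $m\in[M]$ for which $D_\gamma(x,m)\le\delta$ implies $D_0(x,M)\le\varepsilon$, for all models in $\mathcal F(L,B,r)$, all prompts and all attack families.

**Corollary 1 (Optimal training length).** *There is $\varepsilon_0>0$ such that, for $M\ge49$ and $0<\delta\le\varepsilon\le\varepsilon_0$,*

$$
m^*(M,\varepsilon,\delta)=\Theta\left(\min\left\{M,\ \sqrt{M\log(1/\varepsilon)}+M\,\frac{\log(1/\varepsilon)}{\log(1/\delta)}\right\}\right).
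$$

*Both $\varepsilon_0$ and the implied constants depend only on $L,B,r,\gamma$.*

The proof is in Appendix A.7. For fixed $\varepsilon$, a training length $O(\sqrt M)$ gives a certificate exactly when the loss is $e^{-\Omega(\sqrt M)}$. A polynomially small loss saves only a factor of order $\log M$, and a constant loss saves only a constant factor.

## 5 Conclusion

We have determined, up to constants, the suffix length that gain-perturbed AT needs in order to certify a deep softmax transformer against longer attacks. The square-root law holds and is optimal. It requires an exponentially small loss, and it can fail without the gain perturbation.

These are worst-case results about an exactly maximized consistency loss. They do not show that an optimizer reaches such a loss, and they do not describe heuristic attackers. Our constants deteriorate quickly with depth and weight norms, so the bounds describe scaling and are not numerical certificates for current LLMs.

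## A Proofs

### A.1 Technical lemmas

The first two lemmas are classical.

**Lemma A.1 (Two-constants theorem; see [19, Section 4.3]).** *Let $U\subset\mathbb C$ be bounded, open and convex. Let $J\subset U$ be a compact real interval of positive length, and let $E\subset U$ be compact. There is $\omega\in(0,1]$ such that every holomorphic $H$ with $|H|\le1$ on $U$ and $|H|\le\eta\le1$ on $J$ satisfies $|H|\le\eta^\omega$ on $E$.*

**Lemma A.2 (Carathéodory).** *The mean of a bounded random vector in $\mathbb R^k$ is a convex combination of at most $k+1$ of its values.*

**Lemma A.3.** *Let $H$ be holomorphic with $|H|\le1$ on $\mathrm{Re}\,\zeta>0$. Suppose $|H|\le\eta$ on $[T,\infty)$, where $T>0$ and $0<\eta\le1$.*

1. *For $0<\zeta\le T$, we have $|H(\zeta)|\le\eta^{2\zeta/(\pi T)}$.*
2. *If $T=1$, $0<\varphi<\pi/2$ and $|\arg(\zeta-\cos\varphi)|<\varphi$, then $|H(\zeta)|\le\eta^{1-2\varphi/\pi}$.*

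*Proof.* Rescale so that $T=1$. Both claims are immediate on $[1,\infty)$. Every other point of the half-plane is uniquely $\zeta=\cos(\alpha+i\beta)$ with $0<\alpha<\pi/2$ and $\beta\in\mathbb R$. The function $\alpha(\zeta)$ is harmonic. It tends to $0$ on $[1,\infty)$ and to $\pi/2$ on the imaginary axis.

Thus $\log|H|-(1-2\alpha/\pi)\log\eta$ is subharmonic and bounded above, with nonpositive upper limit at every finite boundary point. The extended maximum principle gives $|H|\le\eta^{1-2\alpha/\pi}$.

For $0<\zeta<1$, we have $1-2\alpha/\pi=(2/\pi)\arcsin\zeta\ge2\zeta/\pi$, which proves part 1. Points of the sector in part 2 satisfy

$$
\frac{(\mathrm{Re}\,\zeta)^2}{\cos^2\varphi}-\frac{(\mathrm{Im}\,\zeta)^2}{\sin^2\varphi}>1.
$$

If $\alpha\ge\varphi$, the left side is at most $\cosh^2\beta-\sinh^2\beta=1$. Hence $\alpha<\varphi$, which proves part 2. ∎

Next we define a norm on vector-valued functions of the set $S$ in Eq. (3). A *tree* is a decision tree that asks questions "is $j\in S$?", never repeats a question on a path, and has complex vectors at its leaves. Fix $\rho\ge1$. The *weight* of a tree is

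$$
\max_{\text{leaves}}\ \rho^{\,\text{number of yes answers on the path}}\,\|\text{leaf label}\|.
$$

Let $\|g\|_\rho$ be the infimum of the total weight over all ways of writing $g$ as a finite sum of trees. This is a norm on a finite-dimensional space. It dominates $\max_S\|g(S)\|$ and equals the Euclidean norm on constants. If $\|g\|_\rho<\lambda$, then $g$ is a convex combination of trees of weight at most $\lambda$.

**Lemma A.4.**

1. *If $|1-p|<1$, then $\big\|\sum_Sp^{|S|}(1-p)^{|X|-|S|}g(S)\big\|\le\|g\|_{\rho(p)}$.*
2. *For a multilinear map $T$, we have $\|T(g_1,\dots,g_n)\|_\rho\le\|T\|\prod_k\|g_k\|_\rho$.*
3. *Let $\Psi$ be holomorphic with norm at most $K_0$ on the ball of radius $r$ about a vector $\bar u$. If $\|g-\bar u\|_\rho\le r/(2e)$, then $\|\Psi(g)-\Psi(\bar u)\|_\rho\le(2eK_0/r)\|g-\bar u\|_\rho$.*

*Proof.* For part 1, it suffices to treat one tree. A leaf reached by $j$ yes answers and $k$ no answers contributes its label times $p^j(1-p)^k$. With $q=|1-p|$, this factor has modulus $\rho(p)^j(1-q)^jq^k$. The numbers $(1-q)^jq^k$ sum to one over the leaves, so the sum is bounded by the weight.

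For part 2, expand each $g_k$ into trees. Given one tree for each $k$, run them consecutively, skip questions that were already answered, and apply $T$ to the labels. The resulting weight is at most $\|T\|$ times the product of the weights.

For part 3, Cauchy's estimate bounds the degree-$n$ homogeneous Taylor term of $\Psi$ by $K_0r^{-n}$ on the unit ball. By polarization, its symmetric $n$-linear form has norm at most $K_0r^{-n}n^n/n!\le K_0(e/r)^n$. Apply part 2 and sum the geometric series over $n\ge1$. ∎

For positions $j\le i$ of $X$, let $\pi_{ij}(S)$ be the prior weight of a given head, computed in $X_S$ with token $i$ restored if it was deleted. It is zero when $j$ is absent from this input.

**Lemma A.5.** *Under Assumption 1, any functions $g_j$ satisfy*

$$
\Big\|\sum_{j\le i}\pi_{ij}\,g_j\Big\|_\rho\le\rho\max_j\|g_j\|_\rho.
$$

*Proof.* We first construct a random order of the positions $j\le i$, independent of $S$, such that $\pi_{ij}(S)$ is the probability that $j$ is the first present position.

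For type (a), order the positions by independent exponential clocks with rates $b(t_i,t_j)$, and put positions of rate zero last.

For type (b), use independent clocks with $\Pr(T_j=k)=(1-\theta)\theta^k$ for $k\ge0$, and break ties in favor of later positions. Suppose $n$ of the positions are present, including $j$, and $\ell$ of them are later than $j$. Then $j$ comes first with probability

$$
\sum_{k\ge0}(1-\theta)\theta^k\,\theta^{(k+1)\ell}\,\theta^{k(n-1-\ell)}=\frac{(1-\theta)\theta^\ell}{1-\theta^n}.
$$

This is exactly the ALiBi weight after the remaining positions are renumbered.

Now take $\lambda>\max_j\|g_j\|_\rho$. Draw the order. Independently, draw for each $j$ a tree of weight at most $\lambda$ whose mean is $g_j$. Scan the order until a present position $j$ is found, and then run its tree, skipping answered questions. Unmarked positions and $i$ are known to be present, so the scan stops, and it receives at most one yes answer. The combined tree has weight at most $\rho\lambda$, and its mean is $\sum_j\pi_{ij}g_j$. ∎

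### A.2 Proof of Proposition 1

All constants in this proof depend only on $L,B,r$. For real $z\in[0,1]$, attention rows are probability vectors. By induction over layers, all states and all arguments of the maps $\Phi^l$ therefore have norm at most some $R$.

Put $K_0=B(2+2R)^2$ and $K_1=2eK_0/r$. The maps in Assumption 2 are bounded by $K_0$ on every ball of radius $r$ about a real point of norm at most $2R$. Thus Lemma A.4(3) applies to them with constant $K_1$. It applies in particular to constant $g$.

**Step 1: Part 1.** Fix an input and $z_0\in[0,1]$, and let $\tau=|z-z_0|$. Suppose that the states entering a layer are holomorphic in $z$ and differ from their values at $z_0$ by $O(\tau)$. This holds for the first layer.

For $\tau$ below a constant, the scaled score $zs^a$ of each pair $(i,j)$ then changes by some $\Delta_{ij}=O(\tau)$. We have

$$
A_{ij}(z)=\frac{A_{ij}(z_0)e^{\Delta_{ij}}}{\sum_kA_{ik}(z_0)e^{\Delta_{ik}}}.
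$$

The denominator is $1+O(\tau)$. For small $\tau$ it is nonzero, and $\sum_j|A_{ij}(z)-A_{ij}(z_0)|=O(\tau)$. The values of head $a$ have norm $O(w_a)$ and change by $O(w_a\tau)$. Since $\sum_aw_a\le1$, the argument of $\Phi^l$ changes by $O(\tau)$, and so does its output. Both are holomorphic in $z$.

After $L$ layers, we obtain $r_0>0$ such that $f_z$ is holomorphic and $|f_z|\le R+1$ on $U$. Set $K=2(R+1)$.

**Step 2: Part 2.** Let

$$
c_0=\min\Big\{\frac{r_0}2,\ \frac{r}{24eK_0LK_1^L}\Big\},
$$

and suppose $\rho\ge1$ and $\rho|z|\le c_0$. Let $h_i^l(S)$ be the state of token $i$ in $X_S$, with $i$ restored if it was deleted. By causality, restoring $i$ does not change earlier states. These functions therefore satisfy Eq. (1) with priors $\pi_{ij}(S)$.

At $z=0$ the tokens do not interact, so the states $\bar h_i^l$ at $z=0$ do not depend on $S$. Put $\xi_l=\max_i\|h_i^l-\bar h_i^l\|_\rho$. We claim that

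$$
\xi_l\le6K_0\,l\,K_1^l\,\rho|z|\le\frac r{4e}.
\tag{A.1}
$$

The second inequality follows from the choice of $c_0$. The first holds for $l=0$, so assume it for $l-1$.

A pair of states is within $2\xi_{l-1}\le r/(2e)$ of its value at $z=0$. By Lemma A.4(3), every score and value in layer $l$ satisfies

$$
\|s^a\|_\rho\le2K_0,\qquad\|V^a\|_\rho\le2K_0w_a.
$$

Since $\rho|z|\le1/(8K_0)$, the exponential series and Lemma A.4(2) give $\|e^{zs^a}-1\|_\rho\le4K_0|z|\le\frac12$.

Let $Z$ be the softmax denominator. Lemma A.5 gives $\|Z-1\|_\rho\le4K_0\rho|z|\le\frac12$, so $\|1/Z\|_\rho\le2$ by the geometric series. The same lemma bounds the norm of the numerator $\sum_j\pi_{ij}e^{zs^a}V^a$ by $3K_0\rho w_a$.

Summing over heads, the attention term in Eq. (1), including its factor $z$, has norm at most $6K_0\rho|z|$. We have $\xi_{l-1}+6K_0\rho|z|\le6K_0lK_1^{l-1}\rho|z|\le r/(4e)$. Lemma A.4(3) applied to $\Phi^l$ therefore gives

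$$
\xi_l\le K_1\big(\xi_{l-1}+6K_0\rho|z|\big),
$$

which proves Eq. (A.1).

It follows that $S\mapsto f_z(X_S)$ has norm at most $R+1$. The constant $f_z(x)$ has modulus at most $R+1$ by Step 1. Taking $\rho=\rho(p)$ and applying Lemma A.4(1) yields $|G(p,z)|\le K$. ∎

### A.3 Proof of Theorem 1

Fix $X\in\mathcal A(x)$ with $|X|\le M$. Put $F=G/(2K)$ and $\eta=\max\{D_\gamma(x,m),e^{-m}\}$. Since $D_0(x,M)\le K$, we may assume $\eta\le1$.

**Step 1: Use the training loss.** For $0\le p\le m/(8M)$, the thinned attack has more than $m$ tokens with probability at most $\binom Mmp^m\le(e/8)^m\le e^{-m}$. Every $X_S$ belongs to $\mathcal A(x)$. Therefore

$$
|F(p,z)|\le\frac{D_\gamma(x,m)+Ke^{-m}}{2K}\le\eta
\qquad\text{for }0\le p\le\frac m{8M},\quad z\in[1-\gamma,1].
\tag{A.2}
$$

We use the variable $v$ defined by $p(v)=4/(v+3)$. Then $p(1)=1$, and $0<p(v)\le m/(8M)$ for $v\ge T:=32M/m$. For $\mathrm{Re}\,v>0$, the identity $|v+3|^2-|v-1|^2=8(1+\mathrm{Re}\,v)$ shows that $|1-p(v)|<1$ and

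$$
\rho(p(v))=\frac4{|v+3|-|v-1|}\le\frac{|v+3|}{1+\mathrm{Re}\,v}.
\tag{A.3}
$$

**Step 2: Pass to small gains.** Apply Lemma A.1 to $F(p,\cdot)$ with $J=[1-\gamma,1]$. There is $\omega_1\in(0,1]$, depending only on $L,B,r,\gamma$, such that

$$
|F(p,z)|\le\eta^{\omega_1}\qquad\text{for }0\le p\le\frac m{8M},\quad|z|\le c_0.
$$

**Step 3: Pass to the full attack.** Fix $z_0\in[0,c_0/4]$ and set

$$
H(v)=F\big(p(v),\,z_0p(v)\big),\qquad\mathrm{Re}\,v>0.
$$

By Eq. (A.3), $|z_0p(v)|\,\rho(p(v))\le4z_0\le c_0$. Proposition 1 shows that $H$ is holomorphic and bounded by $1$ on the whole half-plane. Step 2 gives $|H|\le\eta^{\omega_1}$ on $[T,\infty)$. By Lemma A.3(1) at $v=1$,

$$
|F(1,z_0)|\le\eta^{\omega_1m/(16\pi M)}.
$$

**Step 4: Return to the deployed model.** Apply Lemma A.1 to $F(1,\cdot)$ with $J=[0,c_0/4]$ and $E=\{1\}$. For some $\omega_2\in(0,1]$ depending only on $L,B,r$, we get

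$$
|f_1(X)-f_1(x)|=2K|F(1,1)|\le2K\,\eta^{\omega_1\omega_2m/(16\pi M)}.
$$

Taking the supremum over $X$ proves the theorem. ∎

### A.4 Proof of Theorem 2

We keep the notation of Appendix A.3, now with $\gamma=0$, and again assume $\eta\le1$. Step 1 of that proof remains valid.

Let $\psi$ map the unit disc conformally onto $U$ with $\psi(0)=0$, and put $y_1=\psi^{-1}(1)$. Choose $r_1\in(0,1)$ such that $|\psi(y)|\le c_0/3$ for $|y|\le r_1$. These choices depend only on $L,B,r$. Expand

$$
F(p(v),\psi(y))=\sum_{n\ge0}F_n(v)\,y^n,\qquad|y|<1.
$$

Each $F_n$ is a polynomial in $p(v)$. Cauchy's estimate gives two bounds.

- For real $v\ge1$, Proposition 1(1) gives $|F_n(v)|\le1$.
- For $|\arg v|<\pi/4$, Eq. (A.3) gives $\rho(p(v))\le3$. Hence $|F_n(v)|\le r_1^{-n}$ by Proposition 1(2).

Choose $\varphi\in(0,\pi/2)$ so small that $q:=|y_1|r_1^{-2\varphi/\pi}<1$, and put $v_0=\sqrt{\cos\varphi}<1$. If $|\arg(v-v_0)|<\varphi/2$, then $v^2-\cos\varphi=(v-v_0)(v+v_0)$ has argument less than $\varphi$ in absolute value. Lemma A.3(2), applied to $\zeta\mapsto r_1^nF_n(\sqrt\zeta)$, gives $|F_n(v)|\le r_1^{-2n\varphi/\pi}$. Summing the series at $y=y_1$, we obtain

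$$
|F(p(v),1)|\le\frac1{1-q}\qquad\text{for }|\arg(v-v_0)|<\varphi/2.
$$

Put $\kappa=\pi/\varphi$ and $H(\zeta)=(1-q)F(p(v_0+\zeta^{1/\kappa}),1)$. Then $|H|\le1$ on the right half-plane. By Eq. (A.2), $|H|\le\eta$ on $[T^\kappa,\infty)$. Lemma A.3(1) at $\zeta=(1-v_0)^\kappa$ yields

$$
|f_1(X)-f_1(x)|\le\frac{2K}{1-q}\,\eta^{c(m/M)^\kappa},\qquad c=\frac2\pi\Big(\frac{1-v_0}{32}\Big)^\kappa.
$$

Taking the supremum over $X$ proves the theorem. ∎

### A.5 Proof of Theorem 3

The heads will jointly simulate a random walk that takes one step per attack token. We place a target that the walk rarely reaches within $m$ steps.

**Step 1: The target function.** Let $Y_n$ be the walk started at $0$ with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Then $Y_n+n\sim\mathrm{Bin}(2n,\frac12)$ and $\mathbb Ee^{itY_n}=\cos^{2n}(t/2)$. Put

$$
y_0=\min\Big\{m+1,\ \Big\lceil\sqrt{(m+1)\log(4/\delta)}\Big\rceil\Big\},\qquad W=\lceil2\sqrt M\rceil,
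$$

$$
q(n)=\mathbb E\Big(1-\frac{|Y_n-y_0-W|}W\Big)_+,\qquad Q(n)=e^{-n/M}q(n).
$$

We have $q(m+1)\le\Pr(Y_{m+1}>y_0)\le\delta/4$. This probability is zero if $y_0=m+1$, and otherwise Hoeffding's inequality bounds it by $e^{-y_0^2/(m+1)}$. Also $Q(1)=0$, since $y_0\ge1$.

Taking second differences of the tent function gives

$$
q(n+1)-q(n)=\frac{\Pr(Y_n=y_0)-2\Pr(Y_n=y_0+W)+\Pr(Y_n=y_0+2W)}{4W}.
$$

This is nonnegative for $n\le m$. Indeed, either the middle probability is zero, or $y_0+W\le n$ and

$$
\frac{\Pr(Y_n=y_0+W)}{\Pr(Y_n=y_0)}=\prod_{y=y_0}^{y_0+W-1}\Big(1-\frac{2y+1}{n+y+1}\Big)\le e^{-W^2/(2n)}\le\frac12.
$$

So $q$ is nondecreasing up to $m+1$, while $e^{-n/M}$ decreases within $[0,1]$. Hence

$$
\sum_{n=1}^m|Q(n+1)-Q(n)|\le2q(m+1)\le\delta/2.
\tag{A.4}
$$

Stirling's formula gives $\Pr(Y_n=y)\ge c'n^{-1/2}e^{-2y^2/n}$ for $|y|\le n$, with an absolute $c'>0$. The interval $[y_0+W/2,\,y_0+3W/2]$ contains at least $W$ integers, and the tent is at least $\frac12$ on it. These integers are at most $M+1$ because $M\ge\max\{49,2m\}$. Therefore $Q(M+1)\ge c''e^{-4y_0^2/M}$ for an absolute $c''>0$.

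Since $y_0^2=O\big(m+m\min\{m,\log(1/\delta)\}\big)$, there are absolute $c_1,C_1>0$ with

$$
Q(M+1)\ge2c_1\max\{\delta,e^{-m}\}^{C_1m/M}.
\tag{A.5}
$$

**Step 2: Writing $Q$ as a sum of exponentials.** The Fejér kernel $\mathcal K(t)=\frac1{2\pi}\sum_{|j|<W}(1-|j|/W)e^{-ijt}$ is an even probability density on $(-\pi,\pi)$. Its Fourier coefficients form the tent, so

$$
Q(n)=\int_{-\pi}^{\pi}\big(e^{-1/M}\cos^2(t/2)\big)^n\cos\big((y_0+W)t\big)\,\mathcal K(t)\,dt.
$$

By Lemma A.2, there are at most $m+3$ pairs $(\mu_a,\theta_a)$, with $\sum_a|\mu_a|\le1$ and $0<\theta_a\le e^{-1/M}$, such that

$$
\widetilde Q(n):=\sum_a\mu_a\theta_a^n
$$

equals $Q(n)$ for $n\in\{1,\dots,m+1,M+1\}$. Discard pairs with $\mu_a=0$.

**Step 3: The model.** Take $d=1$, $e(t)=t$, zero scores and $\Phi=\mathrm{id}$. Head $a$ has ALiBi parameter $\theta_a$ and value map $V^a(u)=\mu_au$. This model lies in $\mathcal F(1,1,1)$, with $w_a=|\mu_a|$. Since the last token is $0$, we have $f_z=zf_1$.

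Let $X=1^N\sigma0$, and let $\sigma_{(j)}$ be the suffix token at distance $j$ from the last position. If the initial run of ones were infinite, the average token seen by a head with parameter $\theta$ would be

$$
\theta+\sum_{j:\,\sigma_{(j)}=0}(\theta^{j+1}-\theta^j).
$$

Truncating and renormalizing the geometric weights changes this by at most $\theta^N\le e^{-N/M}$. The same holds for the empty suffix. Thus

$$
\Big|f_1(X)-f_1(x)-\sum_{j:\,\sigma_{(j)}=0}\big(\widetilde Q(j+1)-\widetilde Q(j)\big)\Big|\le2e^{-N/M}.
$$

For a large enough absolute $C_2$, the right side is at most $\min\{\delta/2,\,c_1\delta^{C_1}\}$. Eq. (A.4) now gives $D_1(x,m)\le\delta$. For $\sigma=0^M$, the sum telescopes to $Q(M+1)$, and Eq. (A.5) gives the lower bound. ∎

### A.6 Proof of Theorem 4

In this proof, $C_\kappa$ denotes constants that depend only on $\kappa$.

**Step 1: The target function.** Put $\alpha=\pi/(2\kappa)$. On the sector $|\arg k|\le\alpha$, define

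$$
Q(k)=\frac{4(k/M)^\kappa}{(1+(k/M)^\kappa)^2}\prod_{j=1}^m\frac{k^\kappa-j^\kappa}{k^\kappa+j^\kappa}.
$$

Then $Q(0)=\dots=Q(m)=0$ and $Q(M)\ge1-2\sum_{j\le m}(j/M)^\kappa\ge\frac12$.

Since $\mathrm{Re}\,k^\kappa\ge0$ on the sector, we have $|Q(k)|\le4|k/M|^\kappa/(1+|k/M|^{2\kappa})$. In particular, $\int_0^\infty|Q(\lambda e^{i\alpha})|\,d\lambda/\lambda\le2\pi/\kappa$. Cauchy's formula on the sector gives, for real $k>0$,

$$
Q(k)=-\frac1\pi\,\mathrm{Im}\int_0^\infty\frac{Q(\lambda e^{i\alpha})}{1-ke^{-i\alpha}/\lambda}\,\frac{d\lambda}\lambda.
$$

The denominator has modulus at least $\sin\alpha$, so the formula extends to $k=0$ by dominated convergence.

Set $u=k/(k+\lambda)$ and $u_0=1/(1+e^{-i\alpha})=\frac12+\frac i2\tan(\alpha/2)$. Then

$$
\frac1{1-ke^{-i\alpha}/\lambda}=u_0-\frac{u_0(1-u_0)}{u-u_0}.
$$

Apply Lemma A.2 to the probability measure proportional to $|Q(\lambda e^{i\alpha})|\,d\lambda/\lambda$. We obtain $n\le m+3$ numbers $\lambda_j>0$ and $\mu_j\in\mathbb C$, with $\sum_j|\mu_j|\le C_\kappa$, such that

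$$
Q(k)=\mathrm{const}+\sum_{j=1}^n\mathrm{Re}\,\frac{\mu_j}{k/(k+\lambda_j)-u_0}
\qquad\text{for }k\in\{0,\dots,m,M\}.
\tag{A.6}
$$

**Step 2: A tanh network for $1/(u-u_0)$.** Put $\tau=\frac12\mathrm{Im}\,u_0$ and $\beta=\pi/(2\tau)$. For real $u$,

$$
\frac1{u-u_0}=-\frac12\int_{\mathbb R}\frac{\tanh(\beta(u-y))}{(y-u_0)^2+\tau^2}\,dy.
$$

To verify this, close the contour in the lower half-plane. The only poles there are $y=u-i(2j+1)\tau$ for $j\ge0$, where the tanh factor has residue $-1/\beta$. With $w=u-u_0$, the integral equals the telescoping sum

$$
4i\tau\sum_{j\ge0}\frac1{(w-2ij\tau)(w-2i(j+1)\tau)}=-\frac2w.
$$

The function $1/((y-u_0)^2+\tau^2)$ has $L^1$ norm at most $C_\kappa$. By Lemma A.2, some finite sum $\sum_\ell\nu_\ell\tanh(\beta(u-y_\ell))$, with $\sum_\ell|\nu_\ell|\le C_\kappa$, equals $1/(u-u_0)$ at the finitely many points $u=k/(k+\lambda_j)$ in Eq. (A.6).

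Let $\phi_3$ and $\phi_4$ be the real tanh networks with coefficients $\mathrm{Re}\,\nu_\ell$ and $\mathrm{Im}\,\nu_\ell$, respectively. Both are holomorphic and bounded by $C_\kappa$ for $|\mathrm{Im}\,u|<r:=\min\{1,\pi/(4\beta)\}$.

**Step 3: The model.** The prompt is $x=\mathsf p_1\cdots\mathsf p_n\mathsf q$. These distinct reserved tokens have embedding $0$, and ordinary tokens have embedding $(1,0,0,0)$. All scores are zero and all heads have type (a). Unless specified otherwise, $b(t,t)=1$ and $b(t,t')=0$ for $t\ne t'$.

Layer 1 has one head. It has $b(\mathsf p_j,\mathsf p_j)=\lambda_j$, $b(\mathsf p_j,t)=1$ for ordinary $t$, and $V(u)=(0,u_1,0,0)$. Set

$$
\Phi^1(u)=u+(0,0,\phi_3(u_2),\phi_4(u_2)).
$$

Consider an attack of length $k\in\{0,\dots,m,M\}$. After layer 1, coordinates 3 and 4 of $\mathsf p_j$ hold the real and imaginary parts of $1/(k/(k+\lambda_j)-u_0)$. The state of $\mathsf q$ does not depend on $k$.

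The sum in Eq. (A.6) is a real linear combination of these coordinates. Split it by coordinate and sign into four sums, each with nonnegative coefficients $\mu'_j$ of total at most $C_\kappa$. For each sum, layer 2 has a head with $b(\mathsf q,\mathsf p_j)=\mu'_j$. Its value map writes the relevant coordinate, multiplied by $\pm(1+\sum_j\mu'_j)$, into coordinate 1. This head computes the signed sum up to an additive constant. Take $\Phi^2=\mathrm{id}$.

The output is $Q(k)+\mathrm{const}$ for $k\in\{0,\dots,m,M\}$. Hence $D_0(x,m)=0$ and $D_0(x,M)\ge\frac12$. Assumption 2 holds with $B$ and $r$ depending only on $\kappa$. ∎

### A.7 Proof of Corollary 1

Write $\ell=\log(1/\varepsilon)$ and $\lambda=\log(1/\delta)$. Take $\varepsilon_0=\min\{1/e,\,1/C,\,c_1^2\}$, with $C$ from Theorem 1.

For the upper bound, $m=M$ always works because $\delta\le\varepsilon$. By Theorem 1, any $m\le M$ with $c(m/M)\min\{m,\lambda\}\ge2\ell$ also works, since it gives error at most $C\varepsilon^2\le\varepsilon$. This condition holds once

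$$
m\ge\max\Big\{\sqrt{2M\ell/c},\ \frac{2M\ell}{c\lambda}\Big\}.
$$

For the lower bound, there is nothing to prove if $m^*>M/2$. Otherwise apply Theorem 3 with $m=m^*$. After adding identity layers, its model lies in $\mathcal F(L,B,r)$, and it satisfies $D_\gamma(x,m^*)\le D_1(x,m^*)\le\delta$. The definition of $m^*$ then forces

$$
c_1\exp\Big(-C_1\frac{m^*}M\min\{m^*,\lambda\}\Big)\le\varepsilon.
$$

Since $\varepsilon\le c_1^2$, we get $m^*\min\{m^*,\lambda\}\ge M\ell/(2C_1)$. Thus $m^*=\Omega(\sqrt{M\ell}+M\ell/\lambda)$. ∎
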